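\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathds 1}
\newcommand{\bh}{\mathbf h}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{Which marginals keep Schr\"odinger's bridge Markov?\\
First-arrival statistics and the price of state feedback on finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schr\"odinger's bridge over a Markov prior is again Markov, and so can be realized by state feedback. Eldesoukey and Georgiou found that this persists when the data are distributions of first-arrival times at absorbing states. The present work asks what else could have been prescribed. For a Markov prior on a finite graph and a finite time window, we show that a statistic of the path has a Markov bridge for every target distribution if and only if it is a function of the transition by which the walker enters an absorbing region of space-time. We then quantify the failure for all other statistics. Over targets whose likelihood ratio to the prior distribution varies by at most a factor $e^L$, $L\ge1$, the worst relative entropy of the best Markov law with respect to the bridge is given by an explicit formula, up to factors depending only on $L$. If this price is $\varepsilon$, the statistic can be read, except with probability $O(\sqrt\varepsilon)$, at every crossing of the boundary of one space-time region, and the exponent is sharp. No constant depends on the graph, the prior, the window, or the number of values of the statistic. Absorption itself is not stable: the price can be arbitrarily small although no nearly absorbing region reveals the statistic.
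\end{abstract}

\section{Introduction}\label{sec:intro}

In 1931, E.~Schr\"odinger \cite{Sch31} determined how a cloud of independent particles most probably travels between two observed distributions. The answer, the law on paths that fits the observations and is closest to the prior in relative entropy, is Markov whenever the prior is \cite{Jamison}. The use of the {\em Schr\"odinger's bridge problem} (SBP) in control rests on this fact, since it allows the optimal law to be implemented by feedback on the present state \cite{CGP}.

Over time, the list of data that preserve the Markov property has grown. Baradat and L\'eonard \cite{BL} treated arbitrary families of one-time marginals, and described Markov changes of measure as exponentials of additive functionals. Eldesoukey and Georgiou \cite{EG} added data of a different nature, the distributions of first-arrival times at the absorbing vertices of a graph. These concern a random time, and they stressed that a Markov solution was not to be taken for granted. Bridges for killed diffusions are developed in \cite{EMG,AC}. On the other hand, one can prescribe the law of a general functional of the path, as in Baudoin \cite{Baudoin} and recently Nakano \cite{Nakano}, and the optimal control then usually depends on the past.

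The result of \cite{EG} invites a converse. Is first arrival one of many statistics that are compatible with state feedback, or is absorption the only mechanism? And if feedback is nearly optimal, must something nearly absorb the walkers? We answer both questions for arbitrary Markov priors in finite space and time. Absorption, understood in space-time, is the only mechanism (Theorem~\ref{thm:exact}). For every other statistic $\Phi$, and for targets within a fixed likelihood ratio of the prior, the worst-case loss of Markov policies has the order of an explicit number $\Delta$, which is computed from the conditional laws of $\Phi$ given single states and single transitions (Theorem~\ref{thm:price}). When $\Delta$ is small, $\Phi$ can be read at the boundary of a space-time region with error at most $57\sqrt\Delta$ (Theorem~\ref{thm:gate}). Nevertheless, the answer to the second question is negative: it may be unavoidable that the walkers cross this boundary back and forth (Theorem~\ref{thm:twoway}).

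Three lines of earlier work are close in spirit. Jacobsen and Pitman \cite{JP} classified random times and conditionings that leave a chain Markov with {\em stationary} transition probabilities. Here the kernels may vary in time, all reweightings of a statistic are considered, and the emphasis is quantitative. Mean-square measures of the failure of the Markov property are used for mixtures of pinned bridges in \cite{Zhang,Han}, and \cite{Han} shows that such a measure and an entropic one vanish together. In our setting we obtain a two-sided linear comparison. Lastly, Theorem~\ref{thm:gate} is a statement of Friedgut--Kalai--Naor type \cite{FKN}. For sums of {\em independent} variables, it is known that a nearly two-valued sum is governed by one summand \cite{JOW,RS}. Along a Markov chain the decisive transition occurs at a random time, and Theorem~\ref{thm:twoway} shows that it need not be a single crossing of any boundary.

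The paper is organized as follows. Section~\ref{sec:game} illustrates the question on a betting game, and Section~\ref{sec:notation} sets up notation. Section~\ref{sec:exact} gives the exact characterization. The price of state feedback is determined in Section~\ref{sec:price}, and Section~\ref{sec:gates} describes the statistics for which it is small. Examples and concluding remarks are in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\section{Three Reports from a Betting Game}\label{sec:game}

We borrow De Moivre's martingale from \cite{EG}. A gambler stakes one token per round in a supposedly fair game and leaves upon holding $0$ or $5$ tokens. Let every gambler start with $2$. An inspector receives the distribution of one statistic of the play and looks for the most likely tampering with the odds that explains it.

If the report concerns the time and manner of leaving, then by \cite{EG} the inferred odds depend only on the round and the current wealth. Suppose instead that it concerns the wealth just after the $k$-th lost bet. No vertex absorbs the gambler at that moment, and yet we shall see that the conclusion is the same.

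Finally, let the report give the distribution $\hat\nu$ of the peak wealth over three rounds, and consider a gambler who holds $2$ tokens after two rounds. If she won the first round, the third has no bearing on her peak, and the inspector infers that it is fair. If she lost the first round, the third decides whether her peak is $2$ or $3$, and the inferred odds of winning are $\hat\nu(3):\hat\nu(2)$. Thus, the most likely culprit keeps records. We wish to know what separates the first two reports from the third, and how much the records are worth.

\section{Notation and Rudiments on Additive Functionals}\label{sec:notation}

Let $Q$ be the law of a Markov chain $(X_\tau)_{\tau\in[0,t]}$, $t\ge1$, on a finite vertex set, with possibly time-varying kernels. Expectations $\E$ and norms $\|\cdot\|$ refer to $Q$ and $L^2(Q)$, and $\D$ denotes relative entropy. The letters $c,C$ stand for positive absolute constants.

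Set $Z_\tau=(\tau,X_\tau)$, and adjoin a source $Z_{-1}=o$ and a sink $Z_{t+1}=\dagger$. The values and the transitions of $Z$ that have positive probability are the {\em nodes} and {\em arcs} of the space-time graph. Nodes other than $o,\dagger$ are {\em interior}. The support $\Omega$ of $Q$ is the set of all paths from $o$ to $\dagger$. A {\em history} $\bh$ is a path from $o$ to a node $v$, and a {\em continuation} $\bc$ is a path from $v$ to $\dagger$. The law $Q_v$ of the continuation, with expectation $\E_v$, does not depend on the history. We let $\cF_\tau$ be generated by the history up to time $\tau$, and often use Doob's inequality in the form
\begin{equation}\label{eq:doob}
Q\big(\max_\tau Q(B\mid\cF_\tau)\ge\theta\big)\le Q(B)/\theta .
\end{equation}

An {\em additive functional} is a sum $S=\sum_{\tau=0}^{t+1}w(Z_{\tau-1},Z_\tau)$ of real or vector weights on the arcs. We write $S_\tau$ for the partial sum up to time $\tau$, and $S^v$ for the sum along the continuation from $v$. For a potential $a$ on the nodes with $a(o)=a(\dagger)=0$, the substitution
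\begin{equation}\label{eq:gauge}
w(u,v)\ \mapsto\ a(u)+w(u,v)-a(v)
\end{equation}
leaves $S$ unchanged and replaces $S^v$ by $a(v)+S^v$. A law on $\Omega$ is Markov exactly when it is a product of nonnegative factors attached to the arcs. In particular, a strictly positive law $M$ on $\Omega$ is Markov if and only if $\log(M/Q)$ is additive, cf.\ \cite[Theorem 2.10]{BL}.

A {\em statistic} is a map $\Phi$ from $\Omega$ onto a finite set $\cY$. Its law under $Q$ is denoted by $\nu$. For a random variable $W$, consider the conditional Gini impurity
\[
G(W):=1-\E\sum_{y\in\cY}Q(\Phi=y\mid W)^2 .
\]
It is the probability that $\Phi$ differs on two paths drawn independently given a common value of $W$. The quantity that governs our results is
\begin{equation}\label{eq:Delta}
\Delta:=\sum_{\tau=1}^{t}G(X_{\tau-1},X_\tau)-\sum_{\tau=1}^{t-1}G(X_\tau).
\end{equation}
Its meaning comes from the Markov version of H\'ajek's projection \cite{Hajek}.

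\begin{proposition}\label{prop:proj}
If $\mathsf A$ is the orthogonal projection of $L^2(Q)$ onto the real additive functionals, then
$\Delta=\sum_{y}\|\one_{\{\Phi=y\}}-\mathsf A\one_{\{\Phi=y\}}\|^2$. \fin
\end{proposition}

\begin{IEEEproof}
For $\tau\in[1,t]$, the martingale increment $\E[S\mid\cF_\tau]-\E[S\mid\cF_{\tau-1}]$ of an additive functional is a function of $(X_{\tau-1},X_\tau)$ with zero mean given $X_{\tau-1}$. The spaces of such functions, for distinct $\tau$, are orthogonal to one another and to the functions of $X_0$. All of them consist of additive functionals. Hence
\[
\mathsf Af=\E[f|X_0]+\sum_{\tau=1}^t\big(\E[f|X_{\tau-1},X_\tau]-\E[f|X_{\tau-1}]\big).
\]
Writing $V(W)=\E\,{\rm Var}(f|W)$, we get
\[
\|f-\mathsf Af\|^2=V(X_0)-\sum_{\tau=1}^t\big(V(X_{\tau-1})-V(X_{\tau-1},X_\tau)\big).
\]
Summing over $f=\one_{\{\Phi=y\}}$ gives \eqref{eq:Delta}.
\end{IEEEproof}

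\section{On Statistics with Markovian Posteriors}\label{sec:exact}

\subsection{The SBP for a Single Statistic}

We begin with one constraint.

\begin{problem}\label{prob:main}
Given a probability vector $\hat\nu$ on $\cY$, minimize $\D(P\parallel Q)$ over the laws $P$ under which $\Phi$ has distribution $\hat\nu$. \fin
\end{problem}

By the chain rule for relative entropy, the solution is
\begin{equation}\label{eq:Pstar}
P^\star_{\hat\nu}=Q\times\hat\nu(\Phi)/\nu(\Phi).
\end{equation}
To say when it is Markov, define a {\em gate} to be a set $U$ of nodes with $o\notin U$ and $\dagger\in U$, together with a label in $\cY$ on each arc that has exactly one end in $U$. Every path crosses at least one labeled arc. The gate {\em reads} a path if all labeled arcs on that path bear the label $\Phi$. It is {\em absorbing} if no arc leaves $U$. We call $\Phi$ a {\em first-arrival statistic} if some absorbing gate reads every path.

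The position at a fixed time $s$ is such a statistic, with $U$ the set of nodes at times $\tau\ge s$. So are the time and place of absorption in \cite{EG}, with $U$ consisting of $\dagger$ and the nodes at absorbing vertices. The classical SBP and the SBP with stopping times are thus Markov for the same reason, and there is no other.

\begin{theorem}\label{thm:exact}
The following are equivalent.
\begin{enumerate}
\item[(i)] $P^\star_{\hat\nu}$ is Markov for every $\hat\nu$.
\item[(ii)] $P^\star_{\hat\nu}$ is Markov for a set of $\hat\nu$ of positive Lebesgue measure in the simplex.
\item[(iii)] $\Delta=0$.
\item[(iv)] $\Phi$ is a first-arrival statistic. \fin
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Under (iv), we obtain \eqref{eq:Pstar} from $Q$ by attaching the factor $\hat\nu(y)/\nu(y)$ to each arc labeled $y$. This gives (i), and (i) implies (ii).

A law $P$ is Markov if and only if $P(\bh\bc)P(\bh'\bc')=P(\bh\bc')P(\bh'\bc)$ for all histories and continuations meeting at a common node. For \eqref{eq:Pstar}, these identities are polynomial in $\hat\nu$, so under (ii) they hold throughout the simplex. Taking $\hat\nu\propto\nu\exp(\one_{\{y\}})$ shows that each $\one_{\{\Phi=y\}}$ is additive, which is (iii).

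Assume (iii), and let $w_y$ be weights for $\one_{\{\Phi=y\}}$. As in shortest-path computations \cite{Johnson}, apply \eqref{eq:gauge} with $a(v)$ the least weight of a history ending at the interior node $v$. The new weight of an arc $(u,\dagger)$ is the total weight of a path, so it is $0$ or $1$. The new weight of any other arc $(u,v)$ is nonnegative. It is also the difference of the totals of two paths with a common continuation from $v$: one begins with a minimal history to $u$ and this arc, the other with a minimal history to $v$. So it too is $0$ or $1$.

Label an arc $y$ when its new weight $w_y$ is $1$. Every path then contains exactly one labeled arc, whose only label is $\Phi$. Two histories ending at the same node contain equally many labeled arcs, since they admit a common continuation. Let $U$ be the set of nodes where this number is one. The labeled arcs are those entering $U$, and no arc leaves $U$, which proves (iv).
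\end{IEEEproof}

\subsection{The SBP for Several Statistics}

In \cite{EG}, the distribution of $X_0$ is specified as well. Additional constraints do not alter the picture.

\begin{proposition}
Let the distributions of $\Phi_1,\ldots,\Phi_k$ be prescribed separately. The minimizer of $\D(P\parallel Q)$ is Markov for all feasible data if and only if each $\Phi_i$ is a first-arrival statistic. \fin
\end{proposition}

\begin{IEEEproof}
For necessity, solve Problem~\ref{prob:main} for $\Phi_i$ alone, and prescribe for the other statistics the distributions that this solution gives them. It remains the minimizer, so Theorem~\ref{thm:exact} applies. For sufficiency, let $P$ be the minimizer, and $M$ the Markov law that traverses each arc with the same probability as $P$. These probabilities determine the distribution of a first-arrival statistic, so $M$ is feasible. Since $\D(P\parallel Q)=\D(P\parallel M)+\D(M\parallel Q)$, we have $P=M$.
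\end{IEEEproof}

\begin{remark}
On a well-connected graph, the data in \cite{EG} are close to exhaustive. Suppose the walk starts in the transient vertices, moves among them by a fixed matrix $A$ with $A^k>0$ entrywise, and is absorbed at time $T$. Given an absorbing gate, let $s+1$ be the first time at which $U$ contains a transient node (take $s=0$ if that time is $0$, and $s=t$ if there is none). Then $U$ contains all transient nodes at time $s+k+1$. Hence, a first-arrival statistic is a function of $(T,X_{T-1},X_T)$ on $\{T\le s\}$, and of $(X_s,\ldots,X_{\min\{s+k+1,t\}})$ on $\{T>s\}$. \fin
\end{remark}

\section{The Price of State Feedback}\label{sec:price}

Theorem~\ref{thm:exact} depends only on the support of $Q$, so an arbitrarily unlikely transition can change its verdict. We now measure how much is lost by insisting on a Markov policy.

\subsection{Problem Formulation}

For $L\ge1$, let $\mathcal N_L$ be the set of targets $\hat\nu\propto\nu e^{Lr}$ with $r:\cY\to[0,1]$.

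\begin{problem}\label{prob:price}
Determine, up to factors independent of $Q$ and $\Phi$, the {\em price of state feedback}
\[
R_L:=\sup_{\hat\nu\in\mathcal N_L}\ \min_{M\ {\rm Markov}}\D(M\parallel P^\star_{\hat\nu}). \tag*{$\square$}
\]
\end{problem}

The free energy $\D(P\parallel Q)-L\,\E_P\,r(\Phi)$ is minimized by $P^\star_{\hat\nu}$, and its excess at $M$ is $\D(M\parallel P^\star_{\hat\nu})$. Thus $R_L$ is exactly the worst-case loss of Markov policies in regularized transport, at unit temperature, when the cost is a function of $\Phi$ with oscillation at most $L$. If $M$ meets the constraint of Problem~\ref{prob:main}, the same divergence equals its excess cost $\D(M\parallel Q)-\D(P^\star_{\hat\nu}\parallel Q)$. In general $M$ need not meet the constraint, but the relative entropy of its distribution of $\Phi$ with respect to $\hat\nu$ is at most $\D(M\parallel P^\star_{\hat\nu})$.

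We relate $R_L$ to $\Delta$ through a third quantity. Let $\be_y$ be the unit vectors of $\mathbb Z^\cY$, and set
\begin{equation}\label{eq:kappa}
\kappa:=\min_S Q(S\ne\be_\Phi),
\end{equation}
where $S$ ranges over additive functionals with weights in $\mathbb Z^\cY$. One may think of arcs that issue and collect tickets marked with values in $\cY$, the aim being that each walker ends with one ticket, marked $\Phi$.

Two obstacles stand in the way of bounds that are uniform in $t$. Errors made in rounding real weights to integers may accumulate along the path. Conversely, a functional that is correct with high probability may be enormous on the remaining paths, and a Markov policy cannot remember that something has gone wrong. We treat these in turn.

\subsection{Bounding the Price I: Rounding the Weights}

Let $\sigma$ be a uniformly random map $\cY\to\{0,1\}$, with expectation $\E_\sigma$.

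\begin{proposition}\label{prop:round}
For any real additive functionals $S^{(\sigma)}$,
\[
\kappa\le512\,\gamma,\qquad \gamma:=\E_\sigma\E\min\{1,(S^{(\sigma)}-\sigma(\Phi))^2\}. \tag*{$\square$}
\]
\end{proposition}

\begin{IEEEproof}
For a real function $f$ of $\sigma$, put $\rho(f)=\E_\sigma\min\{1,|f(\sigma)|\}$. This is symmetric and subadditive. Identify $n\in\mathbb Z^\cY$ with the function $\sigma\mapsto\sum_yn_y\sigma(y)$. If $n_y\neq0$, flipping $\sigma(y)$ changes this integer, so
\begin{equation}\label{eq:sep}
\rho(n)\ge1/2\quad\text{for all }n\in\mathbb Z^\cY\setminus\{0\}.
\end{equation}
Regard $S=(S^{(\sigma)})_\sigma$ as one additive functional, with weights $w$ that are functions of $\sigma$. The event $B=\{\rho(S-\be_\Phi)\ge1/16\}$ has probability at most $256\gamma$, by Jensen's and Markov's inequalities. Call a history {\em good} if $Q(B\mid\bh)<1/2$. By \eqref{eq:doob}, all histories along the path are good except with probability $512\gamma$.

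At each interior node $v$ where a good history ends, fix one such history $\bh_v$ and let $a(v)$ be its weight $S(\bh_v)$. Put $a=0$ elsewhere. We claim that for every good $\bh$ ending at a node $v$, there is $n(\bh)\in\mathbb Z^\cY$ with
\begin{equation}\label{eq:near}
\rho\big(S(\bh)-a(v)-n(\bh)\big)<1/8.
\end{equation}
For $v=o$ take $n=0$, and for $v=\dagger$ take $n=\be_\Phi$. For interior $v$, since both $\bh$ and $\bh_v$ are good, some continuation $\bc$ has $\bh\bc\notin B$ and $\bh_v\bc\notin B$. Then $n(\bh)=\be_{\Phi(\bh\bc)}-\be_{\Phi(\bh_v\bc)}$ satisfies \eqref{eq:near}.

By \eqref{eq:sep}, for each arc $(u,v)$ there is at most one $n\in\mathbb Z^\cY$ with $\rho(a(u)+w(u,v)-a(v)-n)<1/4$. Take it as the integer weight of the arc, or $0$ if there is none. If $\bh$ and its extension $\bh'$ by this arc are both good, then \eqref{eq:near} shows that the integer weight is $n(\bh')-n(\bh)$. On a path whose histories are all good, the integer weights therefore telescope to $\be_\Phi$.
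\end{IEEEproof}

\subsection{Bounding the Price II: Pruning the Graph}

The next statement deals with the exceptional paths. Its first step is a stopping-time argument of John--Nirenberg type \cite{JN}.

\begin{proposition}\label{prop:prune}
Let $F:\Omega\to[0,1]$, and let $S$ be a real additive functional with $Q(S\ne F)\le\varepsilon$. Then:
\begin{enumerate}
\item[(a)] for $L\ge1$ and $P\propto Qe^{LF}$, some Markov law $M$ has $\D(M\parallel P)\le Ce^{8L}\varepsilon$;
\item[(b)] $\|F-\mathsf AF\|^2\le C\varepsilon$. \fin
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
{\em Step 1: Regular arcs.} Fix $\lambda\ge1$ and put $\delta=e^{-3\lambda}/3$. For interior $v$, let $a(v)$ minimize $Q_v(a+S^v\notin[0,1])$ over $a\in\mathbb R$. Apply \eqref{eq:gauge}, and use the new weights from now on. Set
\[
b(v):=Q_v(S^v\notin[0,1]).
\]
Call a node $v$ {\em regular} if $b(v)\le\delta$, and an arc $(u,v)$ {\em regular} if $v$ is regular and $|w(u,v)|\le2$.

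Start the walk at any node $u$. Let $\Sigma_\tau$ be the weight collected from $u$ up to time $\tau$, and $p_\tau$ the conditional probability of $S^u\notin[0,1]$ given the walk so far. If $Z_\tau=v$, then $p_\tau=Q_v(\Sigma_\tau+S^v\notin[0,1])$. Consequently,
\begin{equation}\label{eq:key}
b(Z_\tau)\le p_\tau,\qquad\text{and}\qquad p_\tau\le\delta\ \Rightarrow\ |\Sigma_\tau|\le1.
\end{equation}
The first assertion follows from the choice of $a$, and is trivial at $o$ and $\dagger$. For the second, $2\delta<1$ implies that some continuation puts both $S^v$ and $\Sigma_\tau+S^v$ in $[0,1]$. In particular, the arc traversed at time $\tau$ is regular if $p_{\tau-1},p_\tau\le\delta$.

Let $W^u$ be the weight collected from $u$ before the first irregular arc, with $W^u=S^u$ if there is none. We claim that
\begin{equation}\label{eq:JN}
K:=\max_{u\ {\rm regular}}\E_u\,e^{\lambda|W^u|}\le2e^\lambda .
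\end{equation}
For regular $u$, let $\zeta$ be the first time at which $|\Sigma_\tau|>1$ with all arcs so far regular. If $\zeta=\infty$, then $|W^u|\le1$. Otherwise $v=Z_\zeta$ is regular, $|\Sigma_\zeta|\le3$, and $W^u=\Sigma_\zeta+W^v$. In that case $S^v\in[0,1]$ forces $S^u\notin[0,1]$, so that
$Q_u(\zeta<\infty)\le\delta/(1-\delta)\le e^{-3\lambda}/2$. Hence $K\le e^\lambda+K/2$, which proves \eqref{eq:JN}.

Now start at $o$, and let $\eta$ be the first time at which $Q(S\ne F\mid\cF_\tau)>\delta/2$. By \eqref{eq:doob}, $Q(\eta<\infty)\le2\varepsilon/\delta$. For $\tau<\eta$ we have $p_\tau\le\delta/2$. By \eqref{eq:key}, it follows that $b(Z_\tau)\le\delta/2$, that $|S_\tau|\le1$, and that all arcs up to time $\tau$ are regular. On $\{\eta=\infty\}$ we have $S=F$. If $\varepsilon\le\delta/4$, then $\eta\ge0$ and $Q(\eta=\infty)\ge1/2$.

{\em Step 2: Proof of (a).} Take $\lambda=L+1$. If $\varepsilon>\delta/4$, then $M=Q$ suffices, since $\D(Q\parallel P)\le L$. Otherwise let $\Omega'$ be the set of paths having only regular arcs, and put
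\[
M:=Q\,\one_{\Omega'}e^{LS}/z_M,\qquad P=Qe^{LF}/z_P,
\]
with normalizing constants $z_M,z_P$. The law $M$ is a product of arc factors, so it is Markov. The two unnormalized measures agree on $\{\eta=\infty\}$, whence $z_M\ge1/2$ and $z_P\le z_M+2e^L\varepsilon/\delta$. On $\Omega'\cap\{\eta<\infty\}$, the node $Z_\eta$ is regular, $|S_\eta|\le3$, and $S=S_\eta+W^{Z_\eta}$. By \eqref{eq:JN},
\[
\E\big[e^{\lambda|S|}\one_{\Omega'\cap\{\eta<\infty\}}\big]\le\frac{2\varepsilon}{\delta}\,2e^{4\lambda}=12e^{7\lambda}\varepsilon .
\]
As $(S-F)e^{LS}\le e^{\lambda|S|}$, we conclude that
\begin{align*}
\D(M\parallel P)&=\frac{L}{z_M}\E\big[(S-F)e^{LS}\one_{\Omega'}\big]+\log\frac{z_P}{z_M}\\
&\le24Le^{7\lambda}\varepsilon+4e^L\varepsilon/\delta\le Ce^{8L}\varepsilon .
\end{align*}

{\em Step 3: Proof of (b).} Take $\lambda=1$. Since $\|F-\mathsf AF\|\le1$, we may assume $\varepsilon\le\delta/4$. Here arcs cannot be deleted, so we pass to martingale increments and use a second threshold. For regular $u$, put $g(u)=\E_uW^u$. By \eqref{eq:JN}, $|g(u)|\le2$ and $\E_u(W^u)^2\le6$. On the arcs leaving a regular node $u$, define
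\[
m(u,v):=\begin{cases}w(u,v)+g(v)-g(u),&(u,v)\text{ regular},\\ -g(u),&\text{otherwise}.\end{cases}
\]
These weights have zero mean given $u$. From a regular $u$, their sum up to and including the first irregular arc, or to the sink if there is none, is $W^u-g(u)$. Thus the expected sum of $m^2$ over this stretch is at most $6$.

Call $u$ {\em calm} if $b(u)\le\delta/2$. By \eqref{eq:doob} under $Q_u$ and by \eqref{eq:key}, a walk from a calm node meets an irregular arc with probability at most $1/2$. Let $\hat m=m$ on arcs leaving calm nodes, and $\hat m=0$ on all other arcs. Let $K'$ be the maximum, over all nodes, of the expected sum of $\hat m^2$ along the continuation. Nothing is collected before the first calm node, so the maximum is attained at a calm node. Splitting at the first irregular arc gives $K'\le6+K'/2$, that is, $K'\le12$.

Consider the additive functional $\hat S=g(o)+\sum_\tau\hat m(Z_{\tau-1},Z_\tau)$. On $\{\eta=\infty\}$, all nodes are calm and all arcs regular, so $\hat S=S=F$. On $\{\eta<\infty\}$, the part of $\hat S$ accumulated by time $\eta$ is
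\[
S_{\eta-1}+g(Z_{\eta-1})+m(Z_{\eta-1},Z_\eta),
\]
of modulus at most $5$. The rest is a sum of martingale increments, with conditional second moment at most $12$. Therefore
$\|F-\hat S\|^2\le(2\cdot6^2+2\cdot12)\,2\varepsilon/\delta$, which proves (b).
\end{IEEEproof}

\subsection{The Order of the Price}

We can now solve Problem~\ref{prob:price}.

\begin{theorem}\label{thm:price}
There are absolute constants $c,C>0$ such that, for every Markov prior on a finite graph and a finite window, every statistic, and every $L\ge1$,
\[
c\,\Delta\le R_L\le Ce^{8L}\Delta,\qquad\text{and}\qquad \kappa/128\le\Delta\le C\kappa. \tag*{$\square$}
\]
\end{theorem}

\begin{IEEEproof}
We have $\sigma(\Phi)=\frac12+\frac12\sum_y(2\sigma(y)-1)\one_{\{\Phi=y\}}$, with independent symmetric signs. Proposition~\ref{prop:proj} then gives
\begin{equation}\label{eq:avg}
\E_\sigma\|\sigma(\Phi)-\mathsf A\sigma(\Phi)\|^2=\Delta/4 .
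\end{equation}
Proposition~\ref{prop:round} with $S^{(\sigma)}=\mathsf A\sigma(\Phi)$ yields $\kappa\le128\Delta$.

Let $S$ attain \eqref{eq:kappa}. For each $r:\cY\to[0,1]$, the real additive functional $\langle r,S\rangle$ equals $r(\Phi)$ except with probability at most $\kappa$. Proposition~\ref{prop:prune}(b) and \eqref{eq:avg} give $\Delta\le C\kappa$. Proposition~\ref{prop:prune}(a) gives $R_L\le Ce^{8L}\kappa$, and hence the upper bound on $R_L$.

For the lower bound, let $R>R_1$ and $P_\sigma=Qe^{\sigma(\Phi)}/z_\sigma$, so that $P_\sigma\ge Q/e$. Choose Markov laws $M_\sigma$ with $\D(M_\sigma\parallel P_\sigma)<R$. After mixing their initial laws and kernels slightly with those of $Q$, we may assume that they are positive on $\Omega$. Then $S^{(\sigma)}=\log(z_\sigma M_\sigma/Q)$ is additive, and
\[
\D(M_\sigma\parallel P_\sigma)=\E_{P_\sigma}\psi\big(S^{(\sigma)}-\sigma(\Phi)\big),
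\]
where $\psi(x)=xe^x-e^x+1=x^2\int_0^1se^{sx}ds$. This function is at least $(1-2/e)x^2$ for $x\ge-1$ and is decreasing for $x\le0$, so $\psi(x)\ge\frac14\min\{1,x^2\}$. Proposition~\ref{prop:round} applies with $\gamma\le4eR$. Hence $\kappa\le2048e\,R_1\le2048e\,R_L$, and $\Delta\le C\kappa$ completes the proof.
\end{IEEEproof}

\begin{remark}
Both bounds persist when the initial distribution is prescribed too. Indeed, suppose the solution is proportional to $Qe^{LF}$, with $F=r_0(X_0)+r(\Phi)$ taking values in $[0,1]$. Since $r_0(X_0)$ is additive, Proposition~\ref{prop:prune}(a) applies with $\varepsilon=\kappa$. For the lower bound, prescribe the initial distribution of $P_\sigma$. \fin
\end{remark}

\section{Approximate Absorption on Graphs}\label{sec:gates}

We turn to the shape of the statistics whose price is small. Let $d$ be the least probability, over all gates, that the gate fails to read the path. Let $d^\to\ge d$ be the least probability that it fails to read the path or that the path ever leaves $U$. Thus, $d^\to$ is small exactly when $\Phi$ is revealed on entry into a nearly absorbing region. Theorem~\ref{thm:exact} suggests that $\Delta$ should control $d^\to$. It turns out that it controls $d$, but not $d^\to$.

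\subsection{Reading the Statistic at a Gate}

\begin{theorem}\label{thm:gate}
In the setting of Theorem~\ref{thm:price}, $\kappa\le d\le5\sqrt\kappa$. Consequently, $c\Delta\le d\le57\sqrt\Delta$, and
\[
c\,d^2\le R_L\le Ce^{8L}d. \tag*{$\square$}
\]
\end{theorem}

\begin{IEEEproof}
Given a gate, assign to an arc labeled $y$ the weight $\be_y$ if it enters $U$ and $-\be_y$ if it leaves $U$. Every path enters once more than it leaves, so a path that is read has total weight $\be_\Phi$. Hence $\kappa\le d$.

If $\kappa=0$, then $d=0$ by Theorem~\ref{thm:exact}. We may therefore assume $0<\kappa<1/25$. Put $\theta=\sqrt\kappa/2<1/10$, and let $S$, with weights $w$, attain \eqref{eq:kappa}. Let $U$ consist of the nodes $v\ne o$ at which some vector $\bar s(v)$ satisfies
\[
Q_v\big(S^v=\bar s(v)\big)>1-2\theta .
\]
Clearly $\dagger\in U$. For an interior node $v\notin U$, there is at most one vector $a$ such that
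\begin{equation}\label{eq:unique}
Q_v\big(a+S^v\in\{\be_y:y\in\cY\}\big)>1-\theta .
\end{equation}
Indeed, suppose $a\ne a'$ both qualify. With probability above $1-2\theta$, we have $a+S^v=\be_y$ and $a'+S^v=\be_{y'}$ for some $y,y'$. The nonzero difference $a-a'=\be_y-\be_{y'}$ determines $y$, and so determines $S^v$. This contradicts $v\notin U$. Denote the solution of \eqref{eq:unique}, if any, by $a(v)$, and put $a(o)=0$.

To a crossing arc $(u,v)$, associate the vector
\[
\begin{cases}a(u)+w(u,v)+\bar s(v),&\text{if it enters }U,\\ a(v)-w(u,v)+\bar s(u),&\text{if it leaves }U.\end{cases}
\]
Label the arc $y$ if this vector is defined and equals $\be_y$, and arbitrarily otherwise.

Say that $y$ is {\em announced} at time $\tau$ if $Q(\Phi=y\mid\cF_\tau)>1-3\theta$. By \eqref{eq:doob}, except with probability $\kappa/\theta$, we have $Q(S\ne\be_\Phi\mid\cF_\tau)<\theta$ for all $\tau$. On such a path, $S_\tau=a(Z_\tau)$ whenever $Z_\tau\notin U$. The vector of a crossing arc whose end in $U$ is $Z_\tau$ is then $S_\tau+\bar s(Z_\tau)$. Given $\cF_\tau$, it equals $\be_\Phi$ with probability above $1-3\theta$. Hence every label on the path is announced at some time.

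The true value $\Phi$ is announced at time $t+1$. At the first time when some value is announced, the conditional probability that this value is wrong is below $3\theta$. For a different value to be announced later, that probability must rise above $1-3\theta$. By \eqref{eq:doob}, applied conditionally, this has probability at most $3\theta/(1-3\theta)$. Outside the two exceptional events, all labels on the path equal $\Phi$. Thus
\[
d\le\frac\kappa\theta+\frac{3\theta}{1-3\theta}\le5\sqrt\kappa .
\]
The remaining assertions follow from Theorem~\ref{thm:price}.
\end{IEEEproof}

\subsection{Gates Cannot Be Made Nearly One-Way}

One might hope to remove repeated crossings by tilting the boundary in the time direction, since time never runs backward. We defeat this with random waiting times whose distribution makes the flow of time look almost reversible to every set of nodes.

\begin{theorem}\label{thm:twoway}
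For every $\varepsilon>0$, there exist a Markov prior on a finite graph and a finite window, and a two-valued statistic, with $d\le\varepsilon$ and $d^\to\ge1/25$. \fin
\end{theorem}

\begin{IEEEproof}
{\em Step 1: The prior.} Fix $n\ge2$. A walker moves on the levels $0,\ldots,4n$. It starts at $0$, always jumps from $0$ to $1$, and stops at $4n$. From any other level, it jumps up with probability $2/3$ and down with probability $1/3$. On the levels $1,\ldots,2n-1$ it carries a fair bit, which is drawn afresh whenever it enters this zone and is erased when it leaves. Let $\xi_k$ be the level and the bit, if any, after $k$ jumps.

The walker reaches $\xi_k$ at time $\tau_k$, where these times are independent of $(\xi_k)$. The time $\tau_0$ is uniform on $[1,N]$, and the increments are independent with law
\[
\mu(i)=\frac1{iH_K},\quad i\in[1,K],\qquad H_K=\sum_{i=1}^K\frac1i .
\]
The walk is interrupted as soon as $\tau_k>2N$. Let $\Phi$ be the last bit drawn before level $2n$ is first reached or the walk is interrupted. Below, $o(1)$ refers to $N\to\infty$ with $n,K$ fixed, uniformly over gates. Interruption has probability $o(1)$.

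To obtain a chain with unit time steps on $[0,2N+K]$, subdivide each arc of the chain $(\tau_k,\xi_k)$, including those at $o$ and $\dagger$, by waiting states private to that arc. A gate on the original graph extends to the subdivided one with the same error, by placing waiting nodes on the side of the tail of their arc. Conversely, a gate on the subdivided graph restricts to the original one: keep $U$ on the original nodes, and let an arc that contains exactly one crossing inherit its label. A path that is read and never leaves $U$ retains both properties. It therefore suffices to work with the nodes $(\tau_k,\xi_k)$.

{\em Step 2: A two-way gate.} Let $U$ consist of $\dagger$ and the nodes at levels $\ge n$. Label each jump between levels $n-1$ and $n$ by its bit, and other crossings arbitrarily. An uninterrupted path is read unless it returns to $0$ after reaching $n$, or to $n-1$ after reaching $2n$. By the gambler's ruin estimate, $d\le2^{1-n}+o(1)$.

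{\em Step 3: A one-way gate forces an imbalance.} Take any gate, and let $\alpha$ be the probability that the path is not read or leaves $U$. Flipping all bits preserves $Q$ and changes $\Phi$. Suppose a path and its flip both first enter $U$ by arcs with no bit at either end. The two paths share all their nodes without a bit, so they enter by the same arc, and one of them is not read. Call a jump {\em exposed} if one of its ends carries a bit. It follows that the first entry is by an exposed jump with probability at least $\frac12-\alpha-o(1)$.

Let $U'\subset U$ be the set of nodes from which the probability of ever leaving $U$ is at most $1/2$. For sets of nodes $A,B$, let $\cJ(A,B)$ be the expected number of exposed jumps from $A$ to $B$. The first entry lands in $U\setminus U'$ with probability at most $2\alpha$. A first jump from $U'$ to $U^c$ occurs with probability at most $\alpha$. Each further one requires a new visit to $U'$ followed by an exit, and so has conditional probability at most $1/2$. Hence
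\begin{equation}\label{eq:imbalance}
\cJ(U^c,U')\ge\tfrac12-3\alpha-o(1),\qquad\cJ(U',U^c)\le2\alpha .
\end{equation}

{\em Step 4: No large imbalance exists.} Let $j(\xi,\xi')$ be the expected number of jumps $\xi\to\xi'$ of the uninterrupted walk. Between adjacent levels in $[0,2n]$, there is exactly one more jump up than down, and the expected number of jumps down is at least $1/3$. Both expectations split equally between the two bits. So $j(\xi,\xi')\le4j(\xi',\xi)$ for every exposed pair.

For $I,I'\subset[1,N]$, put $\beta(I,I')=N^{-1}\sum_{s\in I,\,s'\in I'}\mu(s'-s)$. The sums $\sum_{i\le K}\sin(ix)/i$ are bounded uniformly in $K$ and $x$.\footnote{For $0<x\le\pi$, the terms with $i\le1/x$ contribute at most $1$, and summation by parts bounds the rest by $\pi$.} Convolution with $\mu(\cdot)-\mu(-\cdot)$ therefore has norm at most $C/H_K$ on $\ell^2(\mathbb Z)$, and
\[
|\beta(I,I')-\beta(I',I)|\le C/H_K .
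\]
The law of $\tau_k$ is within $kK/N$ of the uniform law on $[1,N]$ in total variation, and the number of jumps has finite mean. With $A_\xi=\{s\in[1,N]:(s,\xi)\in A\}$, dominated convergence thus gives, uniformly in $A$ and $B$,
\[
\cJ(A,B)=\sum_{(\xi,\xi')\ {\rm exposed}}j(\xi,\xi')\,\beta(A_\xi,B_{\xi'})+o(1).
\]
Combining these facts, for a constant $C_n$ depending only on $n$,
\[
\cJ(A,B)\le4\cJ(B,A)+C_n/H_K+o(1).
\]
With \eqref{eq:imbalance}, this yields $11\alpha\ge\frac12-C_n/H_K-o(1)$. Choosing $n$, then $K$, and then $N$ large proves the theorem.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

We first settle the reports of Section~\ref{sec:game}, and then show that the exponents in Theorem~\ref{thm:gate} cannot be improved.

\subsection{The Betting Game}

As long as the gambler is playing, she has lost $(\tau+2-X_\tau)/2$ bets, and this number never decreases. The transient nodes where it is at least $k$, the nodes with wealth $0$ or $5$, and the sink form an absorbing set. The wealth just after the $k$-th loss, or at departure or at time $t$ if these come sooner, is read on the entering arc. By Theorem~\ref{thm:exact}, all of its bridges are Markov.

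For the peak wealth over three rounds, $G(X_0,X_1)=G(X_1)$, and
\[
G(X_1,X_2)=\tfrac14,\qquad G(X_2,X_3)=\tfrac18,\qquad G(X_2)=\tfrac5{16}.
\]
Hence $\Delta=1/16$, and the bridge fails to be Markov for almost every report. This agrees with Section~\ref{sec:game}, where a positive $\hat\nu$ is explained without records only if $\hat\nu(2)=\hat\nu(3)$.

\subsection{Two Faults on One Route}

Let $t=2$ and $0<p\le1/2$. With probability $q$, the walker takes a route on which $X_0$ and $X_2$ are independent Bernoulli$(p)$ fault indicators and $X_1$ is a fixed junction. There we let $\Phi=\max\{X_0,X_2\}$. Otherwise, it stays at a separate vertex and $\Phi=0$. On the route, $\Phi-\mathsf A\Phi=-(X_0-p)(X_2-p)$, and off the route this residual vanishes. Therefore
\[
\Delta=2qp^2(1-p)^2 .
\]
If the junction belongs to $U$, each path on the route meets a label determined by $X_0$. If not, it meets a label determined by $X_2$. In either case the error is at least $qp(1-p)$, and reading $X_0$ at the start attains this. Thus $d=qp(1-p)$.

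For $q=1$ and $p\to0$ we obtain $d=\sqrt{\Delta/2}$, while for $p=1/2$ and $q\to0$ we obtain $d=2\Delta$. Both exponents in Theorem~\ref{thm:gate} are therefore sharp. The first regime is the obstruction for unbalanced functions noted in \cite[Lemma 4.1]{RS}.

\section{Concluding Remarks}\label{sec:conclusions}

In finite space and time, the first-arrival marginals of \cite{EG}, extended to absorbing regions of space-time, are the only distributions of a statistic that can be freely prescribed while keeping the bridge Markov. For any other statistic, and for targets of bounded likelihood ratio, formula \eqref{eq:Delta} gives the order of the loss incurred by state feedback before any bridge is computed. Tolerating a small loss admits further specifications, namely those that can be read consistently at a boundary crossed many times.

We have not optimized the constants or their dependence on $L$. Since they do not depend on the number of states or of time steps, it is natural to seek counterparts for diffusions, where repeated crossings of a boundary are the rule. A quantitative theory for controllers with a fixed number of memory states is also left open.

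\begin{thebibliography}{99}

\bibitem{Sch31} E.~Schr\"odinger, ``\"Uber die Umkehrung der Naturgesetze,'' {\em Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.}, pp.~144--153, 1931.

\bibitem{Jamison} B.~Jamison, ``The Markov processes of Schr\"odinger,'' {\em Z. Wahrsch. Verw. Gebiete}, vol.~32, pp.~323--331, 1975.

\bibitem{CGP} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Stochastic control liaisons: Richard Sinkhorn meets Gaspard Monge on a Schr\"odinger bridge,'' {\em SIAM Review}, vol.~63, no.~2, pp.~249--313, 2021.

\bibitem{BL} A.~Baradat and C.~L\'eonard, ``Minimizing relative entropy of path measures under marginal constraints,'' arXiv:2001.10920, 2020.

\bibitem{EG} A.~Eldesoukey and T.~T. Georgiou, ``Schr\"odinger's control and estimation paradigm with spatio-temporal distributions on graphs,'' arXiv:2312.05679, 2023.

\bibitem{EMG} A.~Eldesoukey, O.~Movilla Miangolarra, and T.~T. Georgiou, ``An excursion onto Schr\"odinger's bridges: Stochastic flows with spatio-temporal marginals,'' arXiv:2404.07402, 2024.

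\bibitem{AC} B.~Acciaio and U.~\c{C}etin, ``Schr\"odinger's problem with constraints,'' arXiv:2605.05904, 2026.

\bibitem{Baudoin} F.~Baudoin, ``Conditioned stochastic differential equations: Theory, examples and application to finance,'' {\em Stochastic Process. Appl.}, vol.~100, pp.~109--145, 2002.

\bibitem{Nakano} Y.~Nakano, ``Duality and well-posedness for path-dependent inverse stochastic control,'' arXiv:2612.16176, 2026.

\bibitem{JP} M.~Jacobsen and J.~W. Pitman, ``Birth, death and conditioning of Markov chains,'' {\em Ann. Probab.}, vol.~5, no.~3, pp.~430--450, 1977.

\bibitem{Zhang} T.~Zhang, ``Bridge graphical models: Coupling, projection, and current-preserving dynamics for generative modeling,'' arXiv:2608.19144, 2026.

\bibitem{Han} Z.~Han, ``Displacement moments and path-terminal separation in Brownian interpolant sampling,'' arXiv:2610.37413, 2026.

\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' {\em Adv. Appl. Math.}, vol.~29, no.~3, pp.~427--437, 2002.

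\bibitem{JOW} J.~Jendrej, K.~Oleszkiewicz, and J.~O. Wojtaszczyk, ``On some extensions of the FKN theorem,'' {\em Theory of Computing}, vol.~11, pp.~445--469, 2015.

\bibitem{RS} A.~Rubinstein and M.~Safra, ``Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input,'' arXiv:1512.09045, 2015.

\bibitem{Hajek} J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' {\em Ann. Math. Statist.}, vol.~39, pp.~325--346, 1968.

\bibitem{Johnson} D.~B. Johnson, ``Efficient algorithms for shortest paths in sparse networks,'' {\em J. ACM}, vol.~24, no.~1, pp.~1--13, 1977.

\bibitem{JN} F.~John and L.~Nirenberg, ``On functions of bounded mean oscillation,'' {\em Comm. Pure Appl. Math.}, vol.~14, pp.~415--426, 1961.

\end{thebibliography}

\end{document}
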